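\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Sliding-Mode Nash Equilibrium Seeking in Minimum Time,\\ up to a Probing Delay, for Nonsingular Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Nash equilibrium seeking by $N$ players who measure only their own payoffs and update their actions through relays. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar proved finite-time stability of an average model of such a loop for diagonally dominant quadratic duopolies. Using sinusoidal probing on a common clock, we build a sliding variable that needs no dominance, monotonicity or averaging. In every time-invariant, unperturbed quadratic game with a unique equilibrium, each player's estimate reaches its equilibrium action exactly, from any initial condition. This takes the minimum time allowed by the player's gain plus at most $2N$ probing periods. A variant cuts the delay to $N$ periods, which is optimal among deterministic policies revised once per period. For bounded initial errors, small and fast probing, and small noise, the loop stays close to optimal under drift and matched disturbances whose combined rate does not exceed the gains. The optimal worst-case reaching time persists in smooth nonquadratic games whose Newton step contracts the error by a factor $q<1$, and no deterministic scheme with small probes guarantees it for any $q>1$. We also show that the earlier unfiltered relay can stall, and we repair it for diagonally dominant and strongly monotone games.
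\end{abstract}

\section{INTRODUCTION}

In a noncooperative game, each participant optimizes a payoff that also depends on the decisions of the others \cite{BO}. When the payoff functions are unknown, extremum seeking (ES) \cite{KW} lets the players approach a Nash equilibrium from payoff measurements alone \cite{FKB}. Such Nash equilibrium seeking (NES) schemes follow estimates of the pseudogradient. They therefore rely on a structural property of the game, such as diagonal dominance \cite{FKB} or monotonicity \cite{KG}.

Sliding modes are attractive for ES because they combine bounded update rates, finite reaching times and disturbance rejection \cite{U,POA}. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB} brought relays into NES with sinusoidal probing. Their theorem concerns a quadratic duopoly with game matrix $H$ and gains $K$, where $HK$ is strictly diagonally dominant with margin $\alpha_0$. It bounds the settling time of an average model by $\|G(0)\|/\alpha_0$, where $G(0)$ is the initial pseudogradient. For the actual loop, it asserts a local residual $\mathcal O(a+1/\omega)$ for probing amplitude $a$ and large frequency $\omega$.

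Other fast schemes address different requirements. The fixed-time NES of \cite{PKB} is semiglobal and practical, applies to potential and strongly monotone games, and uses unbounded update rates. Unbiased ES \cite{YDK1,YDK2} converges exactly, also to moving optima, for a single objective and with growing gains. Kim \cite{Kim} rejects matched disturbances in local ES with one parameter. The recent scheme of Wen et al.\ \cite{Wen} needs no messages, but assumes strong monotonicity, known individual gradients and measured opponent actions. To our knowledge, no payoff-based NES scheme has been shown to attain the minimum reaching time permitted by its gains.

We strengthen the theorem of \cite{ROKB} to such a result.
\begin{itemize}
\item Theorem~\ref{th:nom} treats every unperturbed $N$-player quadratic game with $H$ invertible. It is global, holds for all gains, amplitudes and base frequencies, and concerns the actual loop. The $1/\omega$ residual disappears, and each player arrives in its own minimum time, up to $2N$ probing periods.
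\item Theorem~\ref{th:rob} admits drift, matched disturbances, noise and nonquadratic payoffs with a contracting Newton step. It requires bounded initial errors and suitably tuned probing.
\item Theorem~\ref{th:plain} keeps the relay of \cite{ROKB} and changes only its demodulator, a change that Proposition~\ref{pr:stall} shows to be needed. It covers dominant and diagonally strongly monotone games. For nonsingular quadratic duopolies, the exact condition is $\det H>0$.
\item Theorem~\ref{th:low} shows that the disturbance margin, the $N$-period delay and the contraction threshold are sharp, each within a stated class of policies.
\end{itemize}

In our construction, each player replays in its probe what it demodulated during the previous period. The payoffs then supply successive powers of the game matrix, from which each player recovers its own equilibrium error. No messages are sent, but the probes do carry information, so all players must follow the protocol.

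Several ingredients are borrowed. Demodulating second derivatives comes from Newton-based ES \cite{GKN}. Recovering a solution from finitely many matrix powers underlies Wiedemann's algorithm \cite{W} and finite-time consensus \cite{SH}. Signaling through play is familiar in uncoupled learning \cite{HM}, and one player's use of another's probing frequency appears in \cite{Tang}. Decoupling sliding surfaces by a known input matrix is classical \cite{U}, and we use the implicit sampled relay of \cite{DU,AB}.

\section{$N$-Player Game with Quadratic Payoffs: General Formulation}

Player $i\in\{1,\dots,N\}$ chooses $\theta_i\in\mathbb R$ and maximizes
\begin{equation}\label{eq:J}
J_i(\theta)=\tfrac12\theta^TH^i\theta+(h^i)^T\theta+c_i ,
\end{equation}
where $H^i$ is symmetric and $H^i_{ii}<0$. Put $H_{ij}=H^i_{ij}$ and $h_i=h^i_i$. The pseudogradient, with entries $G_i=\partial J_i/\partial\theta_i$, is $G=H\theta+h$, and its zeros are the Nash equilibria. The equilibrium $\theta^*$ thus exists and is unique if and only if $H$ is invertible. The players know none of the coefficients.

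We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors and $[s]_+=\max\{s,0\}$. For $K=\diag(K_i)$ with $K_i>0$, let $\|x\|_K=\max_i|x_i|/K_i$.

\subsection{Nash Equilibrium Seeking}

Each action is the sum of an estimate and a probe:
\begin{equation}\label{eq:plant}
\begin{gathered}
\theta_i=\hat\theta_i+S_i,\qquad \dot{\hat\theta}_i=u_i+d_i,\qquad |u_i|\le K_i,\\
y_i=J_i(t,\theta)+n_i,\qquad |n_i|\le\delta .
\end{gathered}
\end{equation}
Player $i$ measures only $y_i$. The disturbance $d$ and the noise $n$ are unknown measurable signals, and the payoffs may vary with time. The error $\tilde\theta=\hat\theta-\theta^*$ satisfies
\begin{equation}\label{eq:err}
\dot{\tilde\theta}=u+w,\qquad w=d-\dot\theta^* .
\end{equation}
The \emph{nominal case} is \eqref{eq:J} with constant coefficients, $H$ invertible, $d=0$ and $\delta=0$. In that case, even a player who knows $\theta^*$ cannot bring $\tilde\theta_i$ to zero before
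\begin{equation}
t_i^*=|\tilde\theta_i(0)|/K_i .
\end{equation}

The law written in \cite{ROKB} uses $S_i=a_i\sin(\omega_it)$ and
\begin{equation}\label{eq:old}
u_i=K_i\sgn\Big(\frac{2}{a_i}\sin(\omega_it)\,y_i\Big).
\end{equation}
Its average model is obtained by moving the average inside the sign function. The following observation shows that this model need not describe the actual loop.

\begin{proposition}\label{pr:stall}
In the nominal case, suppose $J_i(\hat\theta(0))\ne0$ for all $i$. For small $a_i$ and large $\omega_i$, the law \eqref{eq:old} gives $|\hat\theta_i(t)-\hat\theta_i(0)|\le\pi K_i/\omega_i$ for all $t\ge0$.
\end{proposition}

\textit{Proof:} Take a box centered at $\hat\theta(0)$ on which no payoff vanishes, and let every $a_i+\pi K_i/\omega_i$ be less than its half-width. While $\theta$ is in the box, $u_i=\pm K_i\sgn(\sin\omega_it)$ with a fixed sign. The integral of this square wave is at most $\pi K_i/\omega_i$ in modulus, so $\theta$ never leaves the box. \hfill$\square$

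The bound of \cite[Theorem~1]{ROKB} for the non-average system therefore fails for \eqref{eq:old} as written. The Lyapunov analysis of the average model in that paper is unaffected.

\subsection{Probing and Demodulating Signals}

Let $\omega>0$ and $T=2\pi/\omega$. Choose distinct positive integer multiples $\omega_1,\dots,\omega_N,\nu_0,\dots,\nu_N$ of $\omega$ such that different unordered pairs of them, with repetition allowed, have different sums. Distinct powers of two times $\omega$ are one choice. The tone $\omega_i$ belongs to player $i$, and the tones $\nu_l$ are shared.

Let $\mathcal F$ be the family of all products of two functions, possibly equal, from the list
\begin{equation}\label{eq:list}
1,\quad s/T,\quad \sin(\omega_js),\quad \sin(\nu_ls),\qquad s\in[0,T].
\end{equation}

\begin{lemma}\label{le:ind}
The family $\mathcal F$ is linearly independent.
\end{lemma}

\textit{Proof:} A combination that vanishes on $[0,T]$ vanishes on $\mathbb R$ by analyticity. It has the form $f_0(s)+sf_1(s)+s^2f_2$, with $f_0,f_1$ of period $T$ and $f_2$ constant. Hence $f_0=f_1=f_2=0$. The function $f_1$ and the odd part of $f_0$ involve only a constant and sines of distinct frequencies, so their coefficients vanish.

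The even part of $f_0$ combines $1$ and products $\sin(\alpha s)\sin(\beta s)$. If any product has a nonzero coefficient, take the unique such product with $\alpha+\beta$ largest. No other term can cancel $\cos((\alpha+\beta)s)$, a contradiction. \hfill$\square$

Put $\langle f,g\rangle=\frac1T\int_0^Tfg\,ds$. Inverting the Gram matrix of $\mathcal F$ gives its dual basis. Let $M_i$ be the element dual to $\sin(\omega_is)$, and $M_{il}$ the element dual to $\sin(\omega_is)\sin(\nu_ls)$. These are our demodulating signals. As functions of $s/T$ they depend only on the chosen integers, so they are bounded uniformly in $\omega$.

\subsection{Distributed Variable Structure Actions}

The players share a clock, the frequencies and an amplitude $a>0$. Time is divided into cycles $[t_k,t_{k+1})$, where
\[
t_k=k\Delta,\qquad \Delta=NT .
\]
The control has a constant value $u^k$ on cycle $k$, with $u^0=0$.

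Player $i$ starts every cycle with the row $Z_i^0=[\,0\ \ e_i^T\,]$, whose entries are indexed by $l=0,\dots,N$. During period $m=1,\dots,N$ of the cycle, it applies
\begin{equation}\label{eq:S}
S_i(t)=a\sin(\omega_it)+a\sum_{l=0}^NZ_{il}^{m-1}\sin(\nu_lt).
\end{equation}
From its payoff over that period it computes
\begin{equation}\label{eq:demod}
\hat G_i=\frac{\langle M_i,y_i\rangle}{a},\qquad
Y_{il}^m=\frac{\langle M_{il},y_i\rangle}{a^2}.
\end{equation}
In the first period only, it replaces $Y^1_{i0}$ by $\hat G_i$. The next row is
\begin{equation}\label{eq:Z}
Z_i^m=\Pi(D_iY_i^m),\qquad D_i=\frac1{1+\|Y_i^1\|_1},
\end{equation}
where $\Pi(z)=z/\max\{1,\|z\|_1\}$. Thus $|S_i|\le2a$. The probe is continuous, since all tones vanish at multiples of $T$.

At the end of the cycle, the player stacks its rows $Z_i^1,\dots,Z_i^N$ into a matrix $[\,\zeta_i\ \ R_i\,]$, with $\zeta_i\in\mathbb R^N$ and $R_i\in\mathbb R^{N\times N}$. Given a parameter $\Lambda\in(0,\infty]$, let $p_i$ be the solution of least norm of
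\begin{equation}\label{eq:p}
\min_{\|p\|\le\Lambda}\|R_i^Tp-e_i\| .
\end{equation}
The sliding variable and the control for the next cycle are
\begin{equation}\label{eq:u}
\begin{aligned}
\sigma_i^{k+1}&=p_i^T\zeta_i+\Delta u_i^k,\\
u_i^{k+1}&=-K_i\sat\big(\sigma_i^{k+1}/(K_i\Delta)\big),
\end{aligned}
\end{equation}
where $\sat$ is the projection onto $[-1,1]$. This control solves the implicit relay equation $u\in-K_i\operatorname{Sgn}(\sigma_i^{k+1}+\Delta u)$, in which $\operatorname{Sgn}$ is the set-valued sign \cite{DU,AB}. The closed loop is defined period by period, so it has a unique solution for all $t\ge0$.

\subsection{Closed-Loop System}

We first show that the sliding variable is the player's own error.

\begin{lemma}\label{le:exact}
In the nominal case with $\Lambda=\infty$, one has $\sigma^k=\tilde\theta(t_k)$ for all $k\ge1$.
\end{lemma}

\textit{Proof:} Fix a cycle $k\ge0$ and let $x=\tilde\theta(t_k)$. On its period $m$, starting at time $\tau$, we have $\theta(\tau+s)=\hat\theta(\tau)+\xi(s)$ with $\xi(s)=u^ks+S(\tau+s)$. Therefore
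\[
y_i=J_i(\hat\theta(\tau))+\nabla J_i(\hat\theta(\tau))^T\xi+\tfrac12\xi^TH^i\xi
\]
lies in the span of $\mathcal F$. In $\xi$, the function $\sin(\omega_is)$ multiplies $ae_i$, and $\sin(\nu_ls)$ multiplies column $l$ of $aZ^{m-1}$. Reading off coefficients gives
\begin{equation}\label{eq:coef}
\hat G=H\tilde\theta(\tau),\quad Y^1=H[\,x\ \ I\,],\quad Y^m=HZ^{m-1},
\end{equation}
the last identity for $m\ge2$.

Let $A=\diag(D_i)H$. By the choice of $D_i$, every row of $A[\,x\ \ I\,]$ has $\ell_1$ norm at most one. In particular $\|A\|_\infty\le1$, so left multiplication by $A$ preserves this property. Hence $\Pi$ never acts, and
\begin{equation}\label{eq:pow}
Z^m=A^m[\,x\ \ I\,],\qquad m=1,\dots,N .
\end{equation}
Row $m$ of $R_i$ is thus $e_i^TA^m$, and $\zeta_i=R_ix$.

Write $\det(zI-A)=\sum_{m=0}^N\chi_mz^m$. Here $\chi_0\neq0$ because $A$ is invertible. Also $\sum_m|\chi_m|\le2^N$, because the eigenvalues of $A$ lie in the closed unit disc. With $p_m^\circ=-\chi_m/\chi_0$, the Cayley--Hamilton theorem gives
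\begin{equation}\label{eq:CH}
\sum_{m=1}^Np_m^\circ A^m=I,\qquad \|p^\circ\|\le\frac{2^N}{|\det A|}.
\end{equation}
So $R_i^Tp^\circ=e_i$, and the minimum in \eqref{eq:p} is zero, even if $R_i$ is singular. Consequently $p_i^T\zeta_i=p_i^TR_ix=x_i$, and $\sigma_i^{k+1}=x_i+\Delta u_i^k=\tilde\theta_i(t_{k+1})$. \hfill$\square$

For general payoffs with a Nash equilibrium $\theta^*(t)$, we use error coordinates:
\begin{gather*}
\tilde J_i(t,x)=J_i(t,\theta^*(t)+x),\qquad G_i(t,x)=\partial\tilde J_i/\partial x_i,\\
H(t,x)=\partial G/\partial x,\qquad \Psi(t,x)=H(t,x)^{-1}G(t,x).
\end{gather*}
The vector $x-\Psi(t,x)$ is the error left by one Newton step. For quadratic payoffs, $\Psi(t,x)=x$.

\begin{assumption}\label{as:reg}
The path $\theta^*$ is locally absolutely continuous, and $\|w(t)\|_K\le\gamma\le1$ almost everywhere. On $[0,\infty)\times\mathcal X$, where $\mathcal X=\{\|x\|_K\le r\}$, the functions $\tilde J_i$, $\nabla_x\tilde J_i$ and $\nabla_x^2\tilde J_i$ are $L$-Lipschitz, and $\|H^{-1}\|\le L$.
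\end{assumption}

For \eqref{eq:J} with bounded Lipschitz coefficients and bounded $H(t)^{-1}$, the conditions on $\mathcal X$ hold for every $r$, with some $L$. Put $\Lambda_0=[2L(1+L+\sqrt NL)]^N$ and
\begin{equation}
\rho=a+\frac{T+\delta}{a^2}.
\end{equation}
Below, the constants $C$, $\rho_0$ and those in $\mathcal O(\cdot)$ are independent of $a$, $\omega$, $\delta$, time and the trajectory. They may depend on the other fixed parameters.

\begin{lemma}\label{le:pert}
Let Assumption~\ref{as:reg} hold, $r_1<r$ and $\Lambda_0\le\Lambda<\infty$. There are $C,\rho_0>0$ with the following property. If $\rho\le\rho_0$ and $\|\tilde\theta(t_k)\|_K\le r_1$, then on $[t_{k+1},t_{k+2})$,
\begin{equation}\label{eq:rule}
u_i=-K_i\sgn\Psi_i\quad\text{whenever } |\Psi_i|>\varepsilon K_i ,
\end{equation}
where $\varepsilon=C\rho$ and $\Psi$ is evaluated at $(t,\tilde\theta(t))$.
\end{lemma}

\textit{Proof:} For $\rho\le1$ we have $a\le\rho$ and $T\le\rho$. Let $x=\tilde\theta(t_k)$. Since $\|\dot{\tilde\theta}\|_K\le2$, the points $\tilde\theta(t)$, $\tilde\theta(t)+S(t)$ and $x+S(t)$ stay in $\mathcal X$ on $[t_k,t_{k+2}]$ when $\rho_0$ is small. Evaluate $\tilde J_i$, its derivatives, $G$, $H$ and $\Psi$ at $(t_k,x)$. During cycle $k$, Taylor's formula gives
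\begin{equation}\label{eq:taylor}
y_i=\tilde J_i+\nabla\tilde J_i^TS+\tfrac12S^T\nabla^2\tilde J_iS+\mathcal O(T+\delta+a^3).
\end{equation}
The remainder is $\mathcal O(a^2\rho)$ and the demodulating signals are bounded. As in \eqref{eq:coef}, we obtain $Y^1=H[\,\Psi\ \ I\,]+\mathcal O(\rho)$, and $Y^m=HZ^{m-1}+\mathcal O(\rho)$ for $m\ge2$.

Let $D_i^\circ=(1+|G_i|+\sum_j|H_{ij}|)^{-1}$ and $A=\diag(D_i^\circ)H$. Then $D_i=D_i^\circ+\mathcal O(\rho)$. The map $\Pi$ is Lipschitz and fixes the rows of $A^m[\,\Psi\ \ I\,]$. Induction on $m\le N$ therefore yields
\[
Z^m=A^m[\,\Psi\ \ I\,]+\mathcal O(\rho),\qquad \zeta_i=R_i\Psi+\mathcal O(\rho).
\]
Assumption~\ref{as:reg} gives $|\det H|\ge L^{-N}$ and $1/D_i^\circ\le1+L+\sqrt NL$. The vector $p^\circ$ of \eqref{eq:CH} thus has norm at most $\Lambda_0$, and it is feasible in \eqref{eq:p}. Hence
\[
\|R_i^Tp_i-e_i\|\le\|R_i^Tp^\circ-e_i\|=\mathcal O(\rho).
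\]
Since $\|p_i\|\le\Lambda$ and $\Psi$ is bounded, $p_i^T\zeta_i=\Psi_i+\mathcal O(\rho)$. Finally, $\Psi$ is Lipschitz in $(t,x)$ and $\Delta=\mathcal O(\rho)$, so
\[
\sigma_i^{k+1}=\Psi_i(t,\tilde\theta(t))+\mathcal O(\rho),\qquad t\in[t_{k+1},t_{k+2}).
\]
The control \eqref{eq:u} saturates when $|\sigma_i^{k+1}|\ge K_i\Delta$, which proves \eqref{eq:rule}. \hfill$\square$

\section{Stability Analysis}

\subsection{Exact Sliding Motion}

\begin{theorem}\label{th:nom}
Consider the nominal case and the law \eqref{eq:S}--\eqref{eq:u} with $\Lambda=\infty$. For all $K_i,a,\omega>0$, every initial condition and every player $i$,
\begin{equation}\label{eq:nom}
|\tilde\theta_i(t)|\le\big[\,|\tilde\theta_i(0)|-K_i[t-2NT]_+\big]_+ ,\quad t\ge0 .
\end{equation}
In particular, $\hat\theta_i(t)=\theta_i^*$ and $|\theta_i(t)-\theta_i^*|\le2a$ for all $t\ge t_i^*+2NT$.

Suppose instead that the players stop probing at $t=NT$ and continue with
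\[
u_i=-K_i\sgn\sigma_i,\qquad\dot\sigma_i=u_i,\qquad\sigma_i(NT)=\sigma_i^1 .
\]
Then $\theta_i(t)=\theta_i^*$ for all $t\ge t_i^*+NT$. If moreover $2a\bar\omega\le K_i$, where $\bar\omega$ is the largest tone, then $|\dot\theta_i|\le K_i$ almost everywhere.
\end{theorem}

\textit{Proof:} Since $u^0=0$, we have $\tilde\theta(t_1)=\tilde\theta(0)$. For $k\ge1$, Lemma~\ref{le:exact} and \eqref{eq:u} give
\[
|\tilde\theta_i(t_{k+1})|=\big[|\tilde\theta_i(t_k)|-K_i\Delta\big]_+ ,
\]
and $|\tilde\theta_i|$ is nonincreasing within each cycle. Thus $|\tilde\theta_i(t_k)|=[|\tilde\theta_i(0)|-K_i(t_k-\Delta)]_+$. On $[t_k,t_{k+1})$ we have $t_k-\Delta\ge[t-2\Delta]_+$, which proves \eqref{eq:nom}.

In the variant, $\sigma_i$ and $\tilde\theta_i$ agree at $t=\Delta$ and have the same derivative afterwards. So $\dot{\tilde\theta}_i=-K_i\sgn\tilde\theta_i$ and $\theta=\hat\theta$ for $t\ge\Delta$. Before that time, $|\dot\theta_i|=|\dot S_i|\le2a\bar\omega$. \hfill$\square$

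To compare with \cite{ROKB}, note that \eqref{eq:nom} implies
\[
\|\theta(t)-\theta^*\|\le2\sqrt Na+\big[\|\tilde\theta(0)\|-K_{\min}[t-2NT]_+\big]_+ ,
\]
where $K_{\min}=\min_iK_i$. No constant here depends on the game. When $HK$ is diagonally dominant, \eqref{eq:face} below shows that $\max_it_i^*\le\|G(0)\|/\alpha_0$. The ratio of these two times can be arbitrarily large: take $K=I$, $\tilde\theta(0)=e_1$, $H_{ii}=-1$ and $H_{12}=H_{21}=1-\alpha_0$, with $\alpha_0$ small.

\subsection{Disturbances, Drift and Nonquadratic Payoffs}

As a benchmark under disturbances, let $E_i(t)$ be the least value of $|\tilde\theta_i(t)|$ attainable in \eqref{eq:err} by any input with $|u_i|\le K_i$. The input may use full knowledge of the game and of the future of $w$.

\begin{theorem}\label{th:rob}
Let Assumption~\ref{as:reg} hold, and suppose that for some $q<1$,
\begin{equation}\label{eq:q}
\|x-\Psi(t,x)\|_K\le q\|x\|_K,\qquad t\ge0,\ x\in\mathcal X .
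\end{equation}
Fix $r_0<r$ and $\Lambda\in[\Lambda_0,\infty)$. There are $C,\rho_0>0$ such that, if $\rho\le\rho_0$ and $\|\tilde\theta(0)\|_K\le r_0$, the law \eqref{eq:S}--\eqref{eq:u} gives, for all $t\ge0$,
\begin{equation}\label{eq:rob}
\|\theta(t)-\theta^*(t)\|_K\le\big[\|\tilde\theta(0)\|_K-(1-\gamma)t\big]_++C\rho .
\end{equation}
For quadratic payoffs, \eqref{eq:q} holds with $q=0$, and moreover
\begin{equation}\label{eq:path}
|\theta_i(t)-\theta_i^*(t)|\le E_i(t)+C\rho\quad\text{for all } i \text{ and } t\ge0 .
\end{equation}
\end{theorem}

\textit{Proof:} Take $V=\|\tilde\theta\|_K$ as a Lyapunov function. Let $r_1=(r_0+r)/2$, and let $t_e\le\infty$ be the first time at which $V=r_1$. Lemma~\ref{le:pert} gives \eqref{eq:rule} on $[\Delta,t_e)$.

Call an index $i$ active if $|\tilde\theta_i|=K_iV$. At almost every time with $V>0$, each active index satisfies $\dot V=\sgn(\tilde\theta_i)(u_i+w_i)/K_i$. By \eqref{eq:q}, it also satisfies
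\[
\sgn(\tilde\theta_i)\Psi_i\ge(1-q)K_iV .
\]
If $V>\varepsilon/(1-q)$, then \eqref{eq:rule} forces $u_i=-K_i\sgn\tilde\theta_i$, and so $\dot V\le-(1-\gamma)$. During the first cycle, $\dot V\le\gamma$. Hence
\[
V(t)\le[V(0)-(1-\gamma)t]_++\Delta+\frac{\varepsilon}{1-q},\qquad t<t_e .
\]
Choose $\rho_0$ so that the last two terms sum to less than $r_1-r_0$. Then $t_e=\infty$, and adding the probe gives \eqref{eq:rob}.

Now let the payoffs be quadratic, so that $\Psi_i=\tilde\theta_i$. By symmetry, assume $\tilde\theta_i(0)\ge0$, and put $z(t)=\tilde\theta_i(0)+\int_0^tw_i$. The errors reachable at time $t$ form the interval $[z-K_it,\,z+K_it]$. Its right endpoint is nonnegative, so $E_i=[z-K_it]_+$.

On $[0,\Delta]$ we have $\tilde\theta_i=z$, so $-K_i\Delta\le\tilde\theta_i\le E_i+K_i\Delta$. Afterwards, \eqref{eq:rule} and $|w_i|\le K_i$ show that $\tilde\theta_i$ is nonincreasing above $\varepsilon K_i$ and nondecreasing below $-\varepsilon K_i$. Thus $\tilde\theta_i\ge-K_i\max\{\varepsilon,\Delta\}$ at all times. If $\tilde\theta_i(t)>\varepsilon K_i$ at some $t\ge\Delta$, the same inequality held throughout $[\Delta,t]$, and then
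\[
\tilde\theta_i(t)=z(t)-K_i(t-\Delta)\le E_i(t)+K_i\Delta .
\]
In all cases $|\tilde\theta_i|\le E_i+K_i\max\{\varepsilon,\Delta\}$, which gives \eqref{eq:path}. \hfill$\square$

For fixed small $a$ and no noise, the residual has the form $\mathcal O(a)+\mathcal O(1/\omega)$, with the second constant proportional to $a^{-2}$. Under Assumption~\ref{as:reg}, Taylor's formula gives $x-\Psi=\mathcal O(\|x\|^2)$, so \eqref{eq:q} always holds after reducing $r$. Theorem~\ref{th:rob} therefore applies locally at every Nash equilibrium of a static $C^3$ game where $H$ is invertible, including those that repel gradient play.

\subsection{The Pseudogradient Relay}

For structured games, the shared tones can be dropped. Consider
\begin{equation}\label{eq:plain}
S_i=a\sin(\omega_it),\qquad u_i=K_i\sgn\hat G_i ,
\end{equation}
where $\hat G_i$ is given by \eqref{eq:demod} for the preceding period, and $u=0$ in the first period. This is the law of \cite{ROKB} with a different demodulator. Put $\rho_1=a+(T+\delta)/a$.

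Part (b) below uses a strong form of Rosen's condition \cite{R}. For ideal relay systems with a constant matrix, the corresponding diagonal stability criterion and its $\ell_1$ Lyapunov function are known \cite{HKB,FN}. Here we extend them to nonlinear pseudogradients estimated in closed loop.

\begin{theorem}\label{th:plain}
The law \eqref{eq:plain} has the following properties.

(a) Let Assumption~\ref{as:reg} hold, and let
\[
-H_{ii}K_i-\sum_{j\ne i}|H_{ij}|K_j\ge\alpha_0>0
\]
on $[0,\infty)\times\mathcal X$ for all $i$. For $\|\tilde\theta(0)\|_K\le r_0<r$ and small $\rho_1$, the bound \eqref{eq:rob} holds with $\rho_1$ in place of $\rho$.

(b) Let the payoffs be time-invariant and $C^3$, with $d=0$. Suppose that for some $P=\diag(P_i)\succ0$, some $\mu>0$ and all $x,z\in\mathbb R^N$,
\begin{equation}\label{eq:mono}
(x-z)^TP(G(x)-G(z))\le-\mu\|x-z\|^2 .
\end{equation}
Put $W=\sum_iP_iK_i|G_i|$, so that $W(x)\ge\mu K_{\min}\|x\|$. For any gains, any $r_0$ and any $\beta\in(0,\mu K_{\min}^2)$, if $\|\tilde\theta(0)\|_K\le r_0$ and $\rho_1$ is small, then
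\begin{equation}\label{eq:W}
W(\tilde\theta(t))\le[W(\tilde\theta(0))-\beta t]_++C\rho_1,\quad t\ge0 .
\end{equation}

(c) In the nominal case, the bounds in (a) and (b) hold under their respective conditions on $H$ for all initial conditions and all $a,\omega>0$, with $a+1/\omega$ in place of $\rho_1$. A nominal duopoly satisfies \eqref{eq:mono} if $\det H>0$. If $\det H<0$, it has unbounded trajectories for every choice of gains.
\end{theorem}

\textit{Proof:} While $\tilde\theta$ stays in a fixed compact subset of the interior of $\mathcal X$, the first-order version of \eqref{eq:taylor} gives $\hat G_i=G_i(t,\tilde\theta(t))+\mathcal O(\rho_1)$. Hence, for $t\ge T$,
\begin{equation}\label{eq:rule2}
u_i=K_i\sgn G_i\quad\text{whenever }|G_i|>\varepsilon ,
\end{equation}
with $\varepsilon=C\rho_1$. In the nominal case, \eqref{eq:coef} shows that $\hat G$ is the exact pseudogradient at a time at most $2T$ earlier. Then \eqref{eq:rule2} holds globally, with $\varepsilon=2T\|HK\|_\infty$.

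(a) We have $G(t,x)=\int_0^1H(t,\lambda x)x\,d\lambda$. An index that is active for $V=\|\tilde\theta\|_K$ therefore satisfies
\begin{equation}\label{eq:face}
-\sgn(\tilde\theta_i)G_i\ge\alpha_0V .
\end{equation}
So $\dot V\le-(1-\gamma)$ whenever $V>\varepsilon/\alpha_0$, and the proof of \eqref{eq:rob} applies.

(b) Let $W_0$ be the maximum of $W$ on $\|x\|_K\le r_0$. Choose $r$ so that the compact set $\{W\le W_0+1\}$ lies in the interior of $\mathcal X$. Assumption~\ref{as:reg} holds on $\mathcal X$. We work up to the first exit from the compact set and write $W(t)$ for $W(\tilde\theta(t))$. Let $B>0$ bound $|\dot W|$ along all paths in $\mathcal X$ with $|\dot x_i|\le K_i$.

We claim that there is an integer $\kappa$, independent of $\varepsilon$, with the following property. If such a path obeys \eqref{eq:rule2} on a window $[s,s+\tau]$ of length $\tau=\kappa\varepsilon$, then
\begin{equation}\label{eq:claim}
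W(s)\ge2B\tau\ \Longrightarrow\ W(s+\tau)\le W(s)-\beta\tau .
\end{equation}
Suppose not, and take a counterexample $x(\cdot),s,\tau$ for each $\kappa$. For $\lambda\in[0,1]$, define
\begin{align*}
X^\kappa(\lambda)&=\big(x(s+\lambda\tau)-x(s)\big)/\tau,\\
g^\kappa+\Gamma^\kappa(\lambda)&=G(x(s+\lambda\tau))/\tau,\qquad \Gamma^\kappa(0)=0 .
\end{align*}
The functions $X^\kappa$ and $\Gamma^\kappa$ are uniformly Lipschitz. Along a subsequence they converge uniformly to $X$ and $\Gamma$, and $g^\kappa\to g\in[-\infty,\infty]^N$.

After this scaling, the threshold in \eqref{eq:rule2} is $1/\kappa$. Hence $\dot X_i=K_i\sgn(g_i+\Gamma_i)$ on the open set where $g_i+\Gamma_i\ne0$. On its complement, $\dot\Gamma_i=0$ almost everywhere. Whether $g_i$ is finite or not, it follows that
\[
K_i\big(|g_i^\kappa+\Gamma_i^\kappa(1)|-|g_i^\kappa|\big)\to\int_0^1\dot X_i\dot\Gamma_i\,d\lambda .
\]
Since $W\ge B\tau$ on each window, some component of $g+\Gamma(\lambda)$ is nonzero for every $\lambda$. Thus $\|\dot X\|\ge K_{\min}$ almost everywhere.

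Inequality \eqref{eq:mono}, applied to two points of a path, passes to the limit. Taking difference quotients gives $\dot X^TP\dot\Gamma\le-\mu\|\dot X\|^2$ almost everywhere. Therefore
\[
\frac{W(s+\tau)-W(s)}{\tau}\to\int_0^1\dot X^TP\dot\Gamma\,d\lambda\le-\mu K_{\min}^2<-\beta ,
\]
which contradicts the choice of the counterexamples. This proves \eqref{eq:claim}.

Apply \eqref{eq:claim} to consecutive windows starting at $T$. A window that starts with $W<2B\tau$ ends with $W\le3B\tau$. By induction,
\[
W(T+j\tau)\le\max\{W(T)-\beta j\tau,\ 3B\tau\}.
\]
Together with $|\dot W|\le B$ and $T+\tau=\mathcal O(\rho_1)$, this gives \eqref{eq:W} up to the exit time. For $C\rho_1<1$, no exit occurs.

(c) In the nominal case, $G$ is globally Lipschitz and \eqref{eq:rule2} is global with $\varepsilon=\mathcal O(T)$. Both arguments then run on $\mathbb R^N$ with no smallness condition.

For a duopoly, \eqref{eq:mono} holds for some $\mu>0$ exactly when
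\[
4P_1P_2H_{11}H_{22}>(P_1H_{12}+P_2H_{21})^2 .
\]
If $\det H>0$ and $H_{12}H_{21}\neq0$, take $P_1=|H_{21}|$ and $P_2=|H_{12}|$. If $H_{12}H_{21}=0$, take $P_1/P_2$ sufficiently small or large.

If $\det H<0$, then $H_{12}H_{21}>H_{11}H_{22}>0$. After reversing the sign of $x_2$ if needed, $H_{12},H_{21}>0$, and there is a positive vector $v$ with $Hv$ positive. Let $U=\min_i\tilde\theta_i/v_i$. At a minimizing index, $G_i\ge(Hv)_iU$. If $U(0)>\varepsilon/\min_i(Hv)_i$, then \eqref{eq:rule2} gives $\dot U\ge\min_iK_i/v_i$ for almost all $t\ge T$. \hfill$\square$

\subsection{Limits of Performance}

\begin{theorem}\label{th:low}
Consider causal deterministic policies for \eqref{eq:plant}.

(a) For each $\gamma\ge0$ and $\tilde\theta(0)\neq0$, there is a constant $w$ with $\|w\|_K=\gamma$ under which every policy has $\|\tilde\theta(t)\|_K\ge\|\tilde\theta(0)\|_K-(1-\gamma)t$. Thus the rate in \eqref{eq:rob} is optimal, and $\gamma\le1$ is necessary.

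(b) Suppose each player fixes $u_i$ and $S_i$ on $[mT,(m+1)T)$ from its own measurements on $[0,mT)$. Then there is a nominal game in which $\tilde\theta_N$ cannot settle at zero before $t_N^*+NT$.

(c) For every $q>1$, there are $b>0$ and two smooth static duopolies, with $K=I$, $d=0$, $\delta=0$ and $\|\tilde\theta(0)\|_K=1$, that satisfy Assumption~\ref{as:reg} and \eqref{eq:q} for every $r$ and have the following property. Any policy with $|S_i|\le b/2$, even one that pools all measurements, has $\|\tilde\theta(1)\|_K\ge b/2$ in one of them. Thus no policy guarantees \eqref{eq:rob} for this $q$.
\end{theorem}

\textit{Proof:} (a) Take an index $i$ active at $t=0$, and let $w=\gamma K_i\sgn(\tilde\theta_i(0))e_i$. Then $\sgn(\tilde\theta_i(0))\dot{\tilde\theta}_i\ge-(1-\gamma)K_i$.

(b) Let $\hat\theta(0)=0$, $J_1=-\frac12(\theta_1\mp1)^2$ and $J_i=-\frac12(\theta_i-\theta_{i-1})^2$ for $i\ge2$. The two equilibria are $\pm(1,\dots,1)^T$. Player 1 acts identically in both games on $[0,T)$. Suppose player $i-1$ does so on $[0,(i-1)T)$. Then player $i$ has the same actions and measurements on that interval, and so acts identically on $[0,iT)$. By induction, $\hat\theta_N(NT)$ is the same in both games. In one of them $|\tilde\theta_N(NT)|\ge1$, and removing this error takes time at least $1/K_N=t_N^*$.

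(c) Define $b\in(0,\frac12)$ by $q=1/(1-2b)$. Let $\phi$ be smooth and convex, zero on $(-\infty,b]$ and affine on $[2b,\infty)$, with $\phi(1)=1$. Take $\hat\theta(0)=0$ and
\[
J_1=-\tfrac12\theta_1^2\pm\theta_1\phi(\theta_2),\qquad J_2=-\tfrac12(\theta_2-1)^2 .
\]
Then $\theta^*=(\pm1,1)^T$ and $\det H=1$. A Newton step from $\theta$ leads to $(\pm\psi,1)^T$, where $\psi=\phi(\theta_2)+\phi'(\theta_2)(1-\theta_2)$. If $\theta_2\ge2b$, then $\psi=1$. Otherwise $\psi\in[0,1]$ by convexity, and $1-\psi\le1\le q|\theta_2-1|$. This proves \eqref{eq:q}.

Up to time $b/2$ we have $\theta_2\le b$, so the two games produce the same measurements. In one of them $|\tilde\theta_1(b/2)|\ge1$, and therefore $|\tilde\theta_1(1)|\ge b/2$. \hfill$\square$

\section{WORKED EXAMPLES}

Both examples are evaluated in closed form.

The market of \cite{FKB}, also used in \cite{ROKB}, has payoffs
\begin{align*}
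J_1&=\big(100-5(\theta_1-\theta_2)\big)(\theta_1-30),\\
J_2&=5(\theta_1-\theta_2)(\theta_2-30).
\end{align*}
Here $H_{ii}=-10$, $H_{12}=H_{21}=5$ and $\theta^*=(130/3,\,110/3)^T$. As in \cite{ROKB}, take $\hat\theta(0)=(50,\,110/3)^T$ and $K_i=0.6$. Both payoffs are positive on the box of half-width $0.2$ around $\hat\theta(0)$. With amplitudes $0.075$ and $0.05$ and frequencies $27$ and $22$, Proposition~\ref{pr:stall} shows that \eqref{eq:old} moves each estimate by less than $0.09$.

For the average model, the settling bound of \cite{ROKB} is $100\sqrt5/9\approx24.8$. The minimum time is $t_1^*=100/9\approx11.1$. By Theorem~\ref{th:nom}, the first estimate is exact from time $t_1^*+4T$ on, and the second never leaves its equilibrium value.

Next, let $H_{ii}=-1$, $H_{12}=H_{21}=2$ and $\tilde\theta(0)=(1,1)^T$. Since $\det H<0$, no positive gains make $KH$ Hurwitz or $HK$ diagonally dominant. In our scheme $D_1=D_2=1/5$, and player 1 obtains
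\[
Z_1^1=\tfrac15[\,1\ \ {-1}\ \ 2\,],\qquad Z_1^2=\tfrac1{25}[\,1\ \ 5\ \ {-4}\,].
\]
Problem \eqref{eq:p} with $\Lambda=\infty$ gives $p_1=(10/3,\,25/3)^T$. Hence $p_1^T\zeta_1=2/3+1/3=1=\tilde\theta_1(0)$. After two periods the player knows its error, and it then moves against its own payoff gradient to the equilibrium.

\section{CONCLUSIONS}

In an unperturbed quadratic game with a unique Nash equilibrium, not knowing the game costs rate-limited players only $N$ probing periods, or at most $2N$ if they keep probing. For bounded initial errors and suitable tuning, the sliding motion persists approximately under drift and disturbances up to the full relay gain, and in nonquadratic games whose Newton step contracts. For the repaired pseudogradient relay of \cite{ROKB}, diagonal dominance yields the optimal reaching time, while diagonal strong monotonicity already suffices for practical finite-time convergence in static games.

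The design requires a common clock and an agreed protocol. The perturbed results are not global, and their constants may grow exponentially with $N$. Theorem~\ref{th:rob} also requires $a^2\omega$ to be large, so its probe is small but fast. We have not settled the boundary case $q=1$.

\begin{thebibliography}{99}

\bibitem{AB} V.~Acary and B.~Brogliato, ``Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems,'' \emph{Systems \& Control Letters}, vol.~59, pp.~284--293, 2010.

\bibitem{BO} T.~Ba\c{s}ar and G.~J. Olsder, \emph{Dynamic Noncooperative Game Theory}. SIAM, 1999.

\bibitem{DU} S.~V. Drakunov and V.~I. Utkin, ``On discrete-time sliding modes,'' in \emph{IFAC Symp. Nonlinear Control Systems Design}, 1989.

\bibitem{FN} M.~Forti and P.~Nistri, ``Global convergence of neural networks with discontinuous neuron activations,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~50, pp.~1421--1435, 2003.

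\bibitem{FKB} P.~Frihauf, M.~Krsti\'c, and T.~Ba\c{s}ar, ``Nash equilibrium seeking in noncooperative games,'' \emph{IEEE Trans. Automat. Contr.}, vol.~57, pp.~1192--1207, 2012.

\bibitem{GKN} A.~Ghaffari, M.~Krsti\'c, and D.~Ne\v{s}i\'c, ``Multivariable Newton-based extremum seeking,'' \emph{Automatica}, vol.~48, pp.~1759--1767, 2012.

\bibitem{HM} S.~Hart and Y.~Mansour, ``How long to equilibrium? The communication complexity of uncoupled equilibrium procedures,'' \emph{Games and Economic Behavior}, vol.~69, pp.~107--126, 2010.

\bibitem{HKB} L.~Hsu, E.~Kaszkurewicz, and A.~Bhaya, ``Matrix-theoretic conditions for the realizability of sliding manifolds,'' \emph{Systems \& Control Letters}, vol.~40, pp.~145--152, 2000.

\bibitem{Kim} H.~Kim, ``Output-feedback integral sliding-mode extremum seeking with super-twisting differentiation,'' arXiv:2611.08345, 2026.

\bibitem{KG} S.~Krila\v{s}evi\'c and S.~Grammatico, ``An extremum seeking algorithm for monotone Nash equilibrium problems,'' arXiv:2109.07975, 2021.

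\bibitem{KW} M.~Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, pp.~595--601, 2000.

\bibitem{POA} Y.~Pan, \"U.~\"Ozg\"uner, and T.~Acarman, ``Stability and performance improvement of extremum seeking control with sliding mode,'' \emph{Int. J. Control}, vol.~76, pp.~968--985, 2003.

\bibitem{PKB} J.~I. Poveda, M.~Krsti\'c, and T.~Ba\c{s}ar, ``Fixed-time Nash equilibrium seeking in time-varying networks,'' \emph{IEEE Trans. Automat. Contr.}, vol.~68, pp.~1954--1969, 2023.

\bibitem{ROKB} V.~H.~P. Rodrigues, T.~R. Oliveira, M.~Krsti\'c, and T.~Ba\c{s}ar, ``Sliding-mode Nash equilibrium seeking for a quadratic duopoly game,'' arXiv:2405.15762, 2024.

\bibitem{R} J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $N$-person games,'' \emph{Econometrica}, vol.~33, pp.~520--534, 1965.

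\bibitem{SH} S.~Sundaram and C.~N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{American Control Conference}, 2007, pp.~711--716.

\bibitem{Tang} M.~Tang, U.~Javed, X.~Chen, M.~Krsti\'c, and J.~I. Poveda, ``Deception in Nash equilibrium seeking,'' arXiv:2407.05168, 2024.

\bibitem{U} V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{Wen} L.~Wen, Z.~Ren, G.~Zeng, L.~Wang, and A.-G. Wu, ``Nash equilibrium seeking without agent communications,'' arXiv:2612.18109, 2026.

\bibitem{W} D.~H. Wiedemann, ``Solving sparse linear equations over finite fields,'' \emph{IEEE Trans. Inform. Theory}, vol.~32, pp.~54--62, 1986.

\bibitem{YDK1} C.~T. Yilmaz, M.~Diagne, and M.~Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300, 2024.

\bibitem{YDK2} C.~T. Yilmaz, M.~Diagne, and M.~Krsti\'c, ``Asymptotic, exponential, and prescribed-time unbiasing in seeking of time-varying extrema,'' arXiv:2403.16294, 2024.

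\end{thebibliography}
\end{document}
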